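# Continuity Matrices for Piecewise Quadratic Functions Can Require Exponentially More Cones than Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuity of a piecewise quadratic (PWQ) Lyapunov function can be imposed by equality constraints or built in through continuity matrices. The two methods are equivalent on conic partitions that are both simplicial and face-to-face. We show that without these properties, restoring the equivalence by repartitioning can have exponential cost. For infinitely many $n$, we construct a discontinuous conewise linear system in $\mathbb R^n$, with decay rate $n^{-n}$, whose stability is certified by equality constraints on polynomially many cones. Every Lyapunov function built from continuity matrices needs $2^{\Omega(n)}$ cones. If the given partition is required to be simplicial, we obtain $2^{\Omega(n/\log n)}$. Both exponents are optimal up to logarithmic factors. We also construct a PWQ function on a face-to-face partition of polynomial size whose exact representation by continuity matrices needs $2^{\Omega(\sqrt n)}$ cones.

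## I. Introduction

Conewise linear systems arise in hybrid control, circuit theory and nonsmooth mechanics. They take the form

$$\dot z=A_iz,\quad\text{if } z\in\mathcal S_i,\tag{1}$$

where the polyhedral cones $\mathcal S_1,\dots,\mathcal S_N$ partition $\mathbb R^n$. A common stability certificate is a continuous piecewise quadratic (PWQ) function

$$V(z)=z^\top P_iz,\quad\text{if } z\in\mathcal S_i,\tag{2}$$

computed from linear matrix inequalities (LMIs). Continuity is enforced either by equality constraints on the $P_i$, see, e.g., [3], or by the parametrisation $P_i=F_i^\top\Phi F_i$ of Johansson and Rantzer [2]. The *continuity matrices* $F_i$ are the pieces of a continuous piecewise linear map. The parametrisation has the advantage that rounding errors in $\Phi$ cannot destroy continuity.

Erlandsen, Meijer, Heemels and van den Eijnden [1] proved that the two methods give the same functions when the cones are simplicial and meet face-to-face. An algebraic counterpart is Billera's description of the piecewise polynomials on a simplicial complex [4]. On other partitions the methods can differ. Katz and Payne [5, Example 4.3] study a partition of $\mathbb R^3$, due to Fulton, on which the continuous PWQ functions form an eight-dimensional space. All continuous piecewise linear functions on it are linear, so the parametrisation reaches only six dimensions.

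Such examples concern a fixed partition, and the loss disappears after subdivision. They leave open whether a moderately larger, well-chosen partition always makes continuity matrices as powerful as equality constraints. The known lower bounds for Lyapunov functions of switched systems [6], [7] do not answer this question. They show that the degree or the number of pieces can be unbounded, but do not compare ways of imposing continuity.

In this note, we answer the question negatively. Our lower bounds hold over *all* conic partitions and *all* continuity matrices. For a given partition that is simplicial but not face-to-face, we rule out every small parametrised Lyapunov function of a discontinuous system with a small decay rate. For one that is face-to-face but not simplicial, we rule out every small parametrisation of a particular function. Hence, neither hypothesis of [1] can be removed, even if polynomially many additional cones are allowed. To our knowledge, no superpolynomial separation between the two methods was known.

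Section II fixes the terminology, and Section III contains two technical lemmas. The lower bounds are stated in Section IV and proved in Sections V and VI. Section VII illustrates the mechanism, and Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $[d]=\{1,\dots,d\}$. The vector $e_a$ is the $a$-th unit vector, $\mathbf 1_I$ is the indicator vector of $I$, and $\|\cdot\|$ is the Euclidean norm. Time is denoted by $\theta$. For a vector $x\in\mathbb R^d$ of any dimension, we put $x_0=0$ and define

$$\mu(x)=\max_{0\le l\le d}x_l,\qquad \tau_k(x)=\max\Big\{0,\ x_k-\max_{0\le l\le d,\ l\ne k}x_l\Big\},\quad k\in[d].$$

At most one $\tau_k(x)$ is nonzero. We will use the following standard fact.

**(F)** Two absolutely continuous functions of time have the same derivative almost everywhere on the set where they agree.

### B. Cones and partitions

A *conic partition* is a finite family of polyhedral cones that cover $\mathbb R^n$ and have nonempty, pairwise disjoint interiors. It is *simplicial* if each cone is generated by $n$ linearly independent vectors. It is *face-to-face* if any two cones intersect in a common face, which is Assumption 1 of [1].

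Let the columns of $Z_{ij}$ span the linear hull of $\mathcal S_i\cap\mathcal S_j$. A convex cone has nonempty interior in its linear hull. Hence, on any conic partition, (2) with symmetric $P_i$ defines a continuous function if and only if

$$Z_{ij}^\top(P_i-P_j)Z_{ij}=0\quad\text{for all }i,j.\tag{3}$$

A function $W$ is *parametrised with $M$ cones* if

$$W(z)=F(z)^\top\Phi F(z),\tag{4}$$

where $\Phi$ is symmetric, $F$ is continuous, and $F(z)=F_jz$ on the cones of some conic partition $\{\mathcal T_j\}_{j=1}^M$. This partition need not be simplicial, face-to-face, or related to $\{\mathcal S_i\}$. The size and inertia of $\Phi$ are arbitrary.

In these terms, [1, Theorem 1] shows that every continuous PWQ function on a simplicial, face-to-face partition has the form (4) on that same partition.

### C. Lyapunov functions

By a *Lyapunov function* for (1) we mean a continuous, positive definite PWQ function $W$, on any conic partition $\{\mathcal T_j\}$, such that

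$$\nabla W(z)^\top A_iz\le0\quad\text{for almost all }z\in\mathcal S_i\text{ and all }i.\tag{5}$$

This requirement is deliberately weak. It follows from the usual LMIs, with or without S-procedure terms.

Such a $W$ is nonincreasing along every solution of $\dot z=A_iz$ that stays in $\mathcal S_i$, including solutions in the boundary. Indeed, $\mathcal S_i$ is covered by those sets $\mathcal S_i\cap\mathcal T_j$ that have nonempty interior. On each of them, the quadratic piece of $W$ satisfies (5) everywhere by continuity, and (F) applies.

A *Filippov solution* of (1) is an absolutely continuous function with $\dot z\in\operatorname{conv}\{A_iz\mid z\in\mathcal S_i\}$ almost everywhere.

## III. Technical Lemmas

The first lemma concerns a map $F$ that is affine on the hyperplane $t=0$. If $F^\top\Phi F$ grows approximately like $t\mu(\lambda)$ off that hyperplane, then $F$ has exponentially many pieces. The proof is a fooling-set argument. It uses the variational inequality of Hartman and Stampacchia [8] to obtain an approximation in the style of Brøndsted and Rockafellar [9].

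**Lemma 1.** *Let $h\ge1$, $Q=[-1,1]^h$, $\eta=(10h)^{-3}$ and $\delta=2^{-h}\eta/3$. Let $f$ be continuous and convex on $Q$, with $|f-\mu|\le\eta$. Let $F$ be continuous on $[0,1]\times Q$, affine on each of $M$ polytopes whose union is this set, and affine on $\{0\}\times Q$. Suppose that $W=F^\top\Phi F$, with $\Phi$ symmetric, satisfies*

$$|W(t,\lambda)-W(0,\lambda)-t(f(\lambda)+c)|\le\delta t+O(t^2)\tag{6}$$

*as $t\downarrow0$, uniformly in $\lambda\in Q$, for some constant $c$. Then $M\ge2^h$.*

*Proof.* Suppose that $M<2^h$, and denote the polytopes by $\Pi_j$.

**An approximate gradient.** Write $F(0,\lambda)=F(0,0)+K\lambda$. For $t>0$, let

$$G(t,\lambda)=\big(F(t,\lambda)-F(0,\lambda)\big)/t.$$

The map $G$ is bounded because $F$ is Lipschitz, and

$$W(t,\lambda)-W(0,\lambda)=2tF(0,\lambda)^\top\Phi G(t,\lambda)+O(t^2).$$

Suppose that $(t,\lambda)$ and $(0,\lambda')$ lie in the same $\Pi_j$. The numerator of $G$ is affine on $\Pi_j$ and vanishes at $(0,\lambda')$, so $G$ is constant along the segment between these points. Approaching $(0,\lambda')$ along this segment in (6) gives

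$$|2F(0,\lambda')^\top\Phi G(t,\lambda)-f(\lambda')-c|\le\delta.\tag{7}$$

Let $Q_j=\{\lambda\mid(t,\lambda)\in\Pi_j\}$. By compactness, for small $t$ every point of $Q_j$ is uniformly close to some $\lambda'$ with $(0,\lambda')\in\Pi_j$. We can therefore fix $t>0$ such that (7) holds, with $3\delta/2$ in place of $\delta$, for all $j$ and all $\lambda,\lambda'\in Q_j$. The continuous map $v(\lambda)=2K^\top\Phi G(t,\lambda)$ then satisfies

$$|f(\lambda')-f(\lambda)-v(\lambda)^\top(\lambda'-\lambda)|\le3\delta\quad\text{for all }\lambda,\lambda'\in Q_j.\tag{8}$$

The compact sets $Q_j$ cover $Q$. We discard the empty ones.

**One point for each subset.** For $I\subseteq[h]$, put

$$c_I=-\tfrac12\mathbf 1_{[h]\setminus I},\qquad\xi_I=\tfrac1h\mathbf 1_I,\qquad\phi(\lambda)=f(\lambda)-\xi_I^\top\lambda+\|\lambda-c_I\|^2.$$

We have $\mu(\lambda)\ge\xi_I^\top\lambda$, with equality at $c_I$. Thus, $\phi(c_I)\le\eta$ and $\phi(\lambda)\ge\|\lambda-c_I\|^2-\eta$.

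The intervals $[\min_{Q_j}\phi,\ \min_{Q_j}\phi+3\delta]$ have total length less than $\eta$. Choose $\gamma\in(\eta,2\eta)$ outside all of them. The set $D=\{\lambda\in Q\mid\phi(\lambda)\le\gamma\}$ is nonempty, compact and convex, and lies within distance $r=\sqrt{3\eta}<1/2$ of $c_I$.

Let $u(\lambda)=v(\lambda)-\xi_I+2(\lambda-c_I)$. Brouwer's theorem, applied to $\lambda\mapsto\operatorname{proj}_D(\lambda-u(\lambda))$, gives $\lambda_I\in D$ such that

$$u(\lambda_I)^\top(\lambda'-\lambda_I)\ge0\quad\text{for all }\lambda'\in D.$$

Take $Q_j\ni\lambda_I$, and let $\lambda'$ minimise $\phi$ on $Q_j$. Then $\lambda'\in D$, and (8) yields

$$\phi(\lambda')-\phi(\lambda_I)\ge u(\lambda_I)^\top(\lambda'-\lambda_I)-3\delta\ge-3\delta.$$

By the choice of $\gamma$, it follows that $\phi(\lambda_I)<\gamma$. Hence, $\lambda_I$ is interior to $D$, which forces $u(\lambda_I)=0$. We have obtained

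$$\|\lambda_I-c_I\|\le r,\qquad\|v(\lambda_I)-\xi_I\|\le2r.\tag{9}$$

**Separation.** Suppose that $\lambda_I$ and $\lambda_{I'}$ lie in one $Q_j$, with $I\not\subseteq I'$. Since $\xi_I^\top(c_{I'}-c_I)\le-1/(2h)$, (9) gives

$$v(\lambda_I)^\top(\lambda_{I'}-\lambda_I)\le-\tfrac1{2h}+2r+4r\sqrt h,\qquad f(\lambda_{I'})-f(\lambda_I)\ge-r-2\eta.$$

With (8) and $3\delta\le\eta$, this implies

$$\tfrac1{2h}\le3\eta+3r+4r\sqrt h\le8r\sqrt h<\tfrac{0.44}{h},$$

which is impossible. So no $Q_j$ contains $\lambda_I$ for two different sets $I$, contradicting $M<2^h$. ∎

The second lemma replaces convexity by an exact identity. The signed sum of volumes in its proof was suggested by the intersection theory of Minkowski weights [10], although none of that theory is needed.

**Lemma 2.** *Let $m\ge h\ge1$ and $\sigma\in\mathbb R^m$. Let $\chi:\mathbb R^m_{\ge0}\to\mathbb R^m$ be bounded, continuous, and affine on each of $M$ polyhedra whose union is $\mathbb R^m_{\ge0}$. Suppose that $\sigma^\top\chi\equiv1$, and that $s^\top\chi(s)$ is bounded on the set of $s\ge0$ with at most $2h$ nonzero entries. Then $M\ge e^{h^2/m}$.*

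*Proof.* Write $\chi(s)=b_j+H_js$ on the nonempty polyhedron $\Pi_j$. We show that for every $T\subseteq[m]$ with $|T|=h$, some $H_j$ has rank at least $h$ and has zero columns at all indices in $T$.

This suffices. A matrix of rank at least $h$ has at least $h$ nonzero columns, and a uniformly random $T$ avoids them with probability at most $(1-h/m)^h\le e^{-h^2/m}$.

**Removing the columns in $T$.** Choose $r\ge0$ with support $T$, generic enough that $H_jr=0$ only if the columns of $H_j$ in $T$ vanish. Let $\mathcal J$ consist of those $j$ for which $r$ is a recession direction of $\Pi_j$. Boundedness of $\chi$ gives $H_jr=0$ for $j\in\mathcal J$.

Every ray $s+\theta r$, $s\ge0$, eventually stays in some $\Pi_j$ with $j\in\mathcal J$. Hence, $\chi(s+\theta r)$ is eventually constant, with a value that we call $\varphi(s)$. The polyhedra

$$\hat\Pi_j=(\Pi_j+\mathbb Rr)\cap\mathbb R^m_{\ge0},\qquad j\in\mathcal J,$$

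cover the orthant, and $\varphi(s)=b_j+H_js$ on $\hat\Pi_j$. So $\varphi$ is bounded and continuous, and $\sigma^\top\varphi\equiv1$.

If $s$ has at most $h$ nonzero entries, then $(s+\theta r)^\top\varphi(s)$ obeys the assumed bound for all large $\theta$. Thus, $r^\top\varphi(s)=0$, and $s^\top\varphi(s)$ obeys the same bound.

**A nonzero minor.** For $A\subseteq[m]$ with $|A|\le h$, let $\Delta_A$ be the simplex of all $s\ge0$ supported in $A$ with $\sum_as_a\le R$. Define

$$I_A=\int_{\Delta_A}\det(\partial_A\varphi_A)\,ds_A,\qquad I_\emptyset=1,$$

where $\partial_B\varphi_A=(\partial\varphi_a/\partial s_b)_{a\in A,\,b\in B}$. Choose $R$ so large that, for all nonempty such $A$, every polyhedron $\hat\Pi_j\cap\mathbb R^A$ meeting the outer facet $\sum_as_a=R$ is unbounded.

Let $r'\ne0$ be a recession direction of such a polyhedron. The map $\varphi$ is constant in the direction $r'$ there, and $s^\top\varphi(s)$ is bounded. Hence, $r'^\top\varphi=0$ throughout that polyhedron.

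Let $|A|=i\ge1$, and consider on $\Delta_A$ the $(i-1)$-form

$$(u_1,\dots,u_{i-1})\mapsto\det\begin{bmatrix}\varphi_A&\partial_{u_1}\varphi_A&\cdots&\partial_{u_{i-1}}\varphi_A\end{bmatrix}.$$

Its exterior derivative is $i\det(\partial_A\varphi_A)\,ds_A$. Apply Stokes' theorem on a triangulation on which $\varphi$ is affine. Interior facets cancel by continuity. The outer facet contributes zero, because on each of its pieces all columns are orthogonal to some $r'\neq0$. Therefore, with $B=A\setminus\{a\}$,

$$i\,I_A=-\sum_{a\in A}\int_{\Delta_B}\det\begin{bmatrix}\varphi_a&\partial_B\varphi_a\\ \varphi_B&\partial_B\varphi_B\end{bmatrix}ds_B.\tag{10}$$

Put $\nu_i=\sum_{|A|=i}I_A\prod_{a\in A}\sigma_a$. Multiply (10) by $\prod_{a\in A}\sigma_a$, sum over $A$, and collect the terms with the same $B$. The determinant vanishes for $a\in B$, so the sum may run over all $a\in[m]$. The first rows then combine to

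$$\sum_a\sigma_a\begin{bmatrix}\varphi_a&\partial_B\varphi_a\end{bmatrix}=\begin{bmatrix}1&0\end{bmatrix}.$$

Thus, $i\nu_i=-\nu_{i-1}$, and $\nu_h=(-1)^h/h!\ne0$. Some $H_j$ with $j\in\mathcal J$ therefore has a nonzero minor of order $h$. ∎

## IV. Lower Bounds

**Theorem 1.** *For infinitely many $n$, there exist a conic partition of $\mathbb R^n$ with $N\le n^5$ cones and matrices $B_i$ and $P_i=P_i^\top$ such that, for every $\epsilon>0$, system (1) with $A_i=B_i-\epsilon I$ has the following properties.*

**(T1.1)** *The $P_i$ satisfy the equality constraints (3), and*

$$\tfrac12I\preceq P_i\preceq\tfrac32I,\qquad A_i^\top P_i+P_iA_i=-2\epsilon P_i.$$

*Every Filippov solution satisfies $V(z(\theta))=e^{-2\epsilon\theta}V(z(0))$. In particular, the system is globally exponentially stable.*

**(T1.2)** *If $h\le n/40$ is a positive integer and $\epsilon\le n^{-11h}$, then every Lyapunov function of the form (4) has $M\ge2^h$ cones.*

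*For another infinite set of dimensions, the same holds with a simplicial partition, $N\le n^4$, and $h\le n/(6\log_2n)$.*

**Theorem 2.** *Let $h\ge1$ be an integer and $n=h(6h+1)$. There exists a continuous, positive definite PWQ function on a face-to-face conic partition of $\mathbb R^n$ with $N\le n^3$ cones, such that every representation of it in the form (4) has*

$$M\ge e^{h/8}\ge e^{\sqrt n/22}.$$

For comparison, a standard subdivision gives an upper bound.

**Proposition 1.** *Every continuous PWQ function on a conic partition of $\mathbb R^n$ with $N$ cones can be parametrised with at most $(N^2+2n)^n$ cones.*

*Proof.* Take the coordinate hyperplanes and one separating hyperplane for each pair of cones. These $H\le\binom N2+n$ hyperplanes define a face-to-face refinement into pointed cones. Its barycentric subdivision is simplicial and face-to-face, and has one cone for each maximal chain of faces $\{0\}=C_0\subset\dots\subset C_n$.

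Such a chain is determined by specifying, for each $i$, a hyperplane that contains $C_{i-1}$ but not $C_i$, together with the side on which $C_i$ lies. So there are at most $(2H)^n$ chains. Now apply [1, Theorem 1]. ∎

We make four comments before turning to the proofs.

1. With $\epsilon=n^{-n}$, Theorem 1 gives $M\ge2^{\lfloor n/40\rfloor}$, and $M\ge2^{\lfloor n/(6\log_2n)\rfloor}$ in the simplicial case. Proposition 1 gives $M\le2^{O(n\log n)}$ whenever $N$ is polynomial in $n$. The two exponents are thus optimal up to factors $O(\log n)$ and $O(\log^2n)$, respectively.
2. For this $\epsilon$, the system and its certificate $\{P_i\}$ can be written with polynomially many bits. The certificate needs no S-procedure terms and covers sliding modes.
3. The bounds allow $F$ to have any number of components. They include the continuity matrices of [1] on partitions of an output space, since these also define a continuous piecewise linear map on $\mathbb R^n$.
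4. Theorem 1 uses a discontinuous vector field and a small decay rate. It gives no superpolynomial bound when $1/\epsilon$ is polynomial in $n$. Theorem 2 concerns exact representation of a given function, which is the subject of the equivalence in [1].

## V. Proof of Theorem 1

### A. Construction

Choose integers $m,\kappa,J$ in one of two ways.

- *General case:* $m=10b$, $\kappa=9b$ and $J=2^{4b-1}$, with $b\ge1$.
- *Simplicial case:* $m=\kappa\ge5$ and $J=2^{m-1}$.

Put $d=Jm\ge80$, $n=2d+2$ and $L=J\binom m\kappa$. For every $h$ allowed in the theorem,

$$L\le2^{\kappa-1},\qquad J(m-\kappa+1)\ge2h+1,\qquad h\le n/40.\tag{11}$$

In the general case, this follows from $\binom{10b}{b}\le(10e)^b\le2^{5b}$ and $J(b+1)=d/10+J$. In the simplicial case, $\log_2n\ge m+2\ge7$ gives $h\le J/3$ and $h\le n/42$.

We need $d$ partitions $\mathcal G_1,\dots,\mathcal G_d$ of $[d]$, each into $J$ groups of size $m$, with the following property.

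**(D)** For every $X\subseteq[d]$ with $|X|\le d/2$, there is a $k$ such that $|X\cap\Gamma|<\kappa$ for all $\Gamma\in\mathcal G_k$.

They exist by the usual probabilistic argument for dispersers. Choose the partitions independently and uniformly. In each partition, there are $L$ sets of size $\kappa$ that lie within a group, and each is contained in $X$ with probability at most $2^{-\kappa}$. By (11), all $d$ partitions fail for a given $X$ with probability at most $2^{-d}$. There are fewer than $2^d$ sets $X$, so some choice satisfies (D).

For $y\in\mathbb R^d$, define

$$\ell_E(y)=\frac1d\sum_{a\in E}y_a,\qquad g_k(y)=\min\{\ell_E(y)\mid E\subseteq\Gamma\in\mathcal G_k,\ |E|=\kappa\}.$$

Each $g_k$ is concave and $1$-Lipschitz in the maximum norm. Both $|\ell_E(y)|$ and $|g_k(y)|$ are at most $\|y\|/\sqrt d$.

The state is $z=(s,x,w,y)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R^d$, and

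$$V(z)=\|z\|^2+2\sum_{k=1}^d\tau_k(x)g_k(y).\tag{12}$$

A cone of the partition is specified by a sign, by distinct $k,l\in\{0,\dots,d\}$ and, if $k\ge1$, by one of the sets $E$ in the definition of $g_k$. It is given by

$$\pm s\ge0,\qquad x_k\ge x_l\ge x_j\ \ (0\le j\le d,\ j\ne k,l),\qquad g_k(y)=\ell_E(y)\ \text{ if }k\ge1.\tag{13}$$

On this cone, $\dot z=B_iz$ is defined by

$$\begin{aligned}\dot x_k&=\pm w,&\dot w&=\mp(x_k+\ell_E(y)),&&\text{if }l=0,\\ \dot y_l&=\pm w,&\dot w&=\mp y_l,&&\text{if }k=0.\end{aligned}\tag{14}$$

All derivatives not listed are zero. In particular, $B_i=0$ if $k,l\ge1$.

The cones (13) form a conic partition with at most $2d(d+1)L$ members. In the general case $L\le d^{9/4}$, so $N\le n^5$.

In the simplicial case the sets $E$ are the disjoint groups of $\mathcal G_k$, so each cone (13) is defined by linearly independent inequalities. Complete their linear forms to a basis with coordinate functions $u_1,\dots,u_r$, and split the cone according to which of $0,u_1,\dots,u_r$ is largest. The parts are simplicial, and $N\le2d(d+1)J(n+1)\le n^4$. The parts inherit the matrices of the original cone. This changes neither the system nor (5), so we continue to work with (13).

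### B. Proof of (T1.1)

The function (12) is continuous. On the cone (13), it equals $\|z\|^2+2(x_k-x_l)\ell_E(y)$ if $k\ge1$, and $\|z\|^2$ if $k=0$. This defines the $P_i$ and gives (3).

The cross term has modulus at most $\sqrt{2/d}\,\|z\|^2$ on all of $\mathbb R^n$, which gives the bounds on $P_i$. Differentiation along (14) gives $B_i^\top P_i+P_iB_i=0$.

Now let $z$ be a Filippov solution. Replacing $z$ by $e^{\epsilon\theta}z$, we may take $\epsilon=0$, and must show that $V(z)$ is constant. Almost everywhere,

$$\dot s=0,\quad\dot x_k=\alpha_kw,\quad\dot y_l=\beta_lw,\quad\dot w=-\sum_k\alpha_k(x_k+g_k(y))-\sum_l\beta_ly_l.$$

Here $\alpha_k\ne0$ only if $x_k\ge0\ge x_j$ for all $j\ne k$, and $\beta_l\ne0$ only if $x\le0$. Hence, $\frac d{d\theta}\|z\|^2=-2\sum_k\dot x_kg_k(y)$, and it remains to show that

$$\tfrac d{d\theta}\big(\tau_k(x)g_k(y)\big)=\dot x_kg_k(y)\quad\text{almost everywhere}.\tag{15}$$

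On the open set of times where $\tau_k>0$, only $x_k$ and $w$ change, so (15) holds. Where $\tau_k=0$, the left side vanishes almost everywhere by (F). At those times, either $\alpha_k=0$ or $x_k=\tau_k=0$. Using (F) in the second case, the right side vanishes almost everywhere as well.

### C. Proof of (T1.2)

Let $\epsilon\le n^{-11h}$, and suppose that $W=F^\top\Phi F$ is a Lyapunov function with $M<2^h$ cones $\mathcal T_j$. Normalise $W(0,0,1,0)=1$.

**Step 1: The dynamics force $W$ to resemble $V$.** For $k\in[d]$ and $\|y\|\le1$, put $z_t=(0,te_k,1,y)$. We show that, uniformly in $y$ as $t\downarrow0$,

$$|W(z_t)-W(z_0)-2tg_k(y)|\le24\epsilon t+O(t^2).\tag{16}$$

Let $\psi=\log(W/V)$, which is invariant under positive scaling. Suppose that $z(\theta)\neq0$ solves $\dot z=B_iz$ in $\mathcal S_i\cap\{s=0\}$. This curve also lies in the cone of opposite sign, whose matrix is $-B_i$. By Section II-C, $W$ is nonincreasing along both $e^{-\epsilon\theta}z(\theta)$ and $e^{-\epsilon\theta}z(-\theta)$. Since $V(z(\theta))$ is constant,

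$$\theta\mapsto\psi(z(\theta))\ \text{ is }2\epsilon\text{-Lipschitz}.\tag{17}$$

First apply (17) to the rotations in the second line of (14), with $s=0$ and $x=0$. At $w=1$, the velocity of $y/w$ is $e_l+y_ly$. So the locally Lipschitz function $\psi_0(y)=\psi(0,0,1,y)$ satisfies

$$\|(I+yy^\top)\nabla\psi_0(y)\|_\infty\le2\epsilon$$

almost everywhere. Hence, $\psi_0$ is $2\epsilon\sqrt d$-Lipschitz. Since $\psi_0(0)=0$ and $2\epsilon\sqrt d\le1/2$, for $\|y\|\le1$ we have

$$e^{\psi(z_0)}\le2,\qquad|e^{\psi(z_0)}-1|\le4\epsilon\sqrt d.\tag{18}$$

Next use the first line of (14), which conserves $w^2+(x_k+g_k(y))^2$. It carries $(0,0,w_t,y)$ to $z_t$ in time $t+O(t^2)$, where $w_t=(1+2tg_k(y)+t^2)^{1/2}$. Since $\|y/w_t-y\|\le t/\sqrt d+O(t^2)$, (17) and the Lipschitz bound on $\psi_0$ give

$$|\psi(z_t)-\psi(z_0)|\le4\epsilon t+O(t^2).\tag{19}$$

Finally, $V(z_t)=1+\|y\|^2+2tg_k(y)+t^2$, so

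$$W(z_t)-W(z_0)=e^{\psi(z_0)}\Big[2tg_k(y)+t^2+V(z_t)\big(e^{\psi(z_t)-\psi(z_0)}-1\big)\Big].$$

By (18) and (19), this differs from $2tg_k(y)$ by at most $8\epsilon t+16\epsilon t+O(t^2)$, proving (16).

**Step 2: One cone extends in many directions.** The convex sets $R_j=\{y\mid(0,0,1,y)\in\mathcal T_j\}$ cover $\mathbb R^d$. In this step, distances are measured in the maximum norm.

Put $\omega=n^{-5}$, $\rho_i=\omega^{i+1}$ and $p_0=0$. Given $p_i$, define

$$\mathcal A_i=\{j\mid\operatorname{dist}(p_i,R_j)\le2\rho_i\},\qquad X_j=\{a\in[d]\mid\operatorname{dist}(p_i+\rho_ie_a,R_j)>2\rho_{i+1}\}.$$

Stop if $|X_j|\le d/2$ for some $j\in\mathcal A_i$. Otherwise, some $a$ belongs to $X_j$ for more than half of the $j\in\mathcal A_i$, and we put $p_{i+1}=p_i+\rho_ie_a$. Since $\rho_i+2\rho_{i+1}\le2\rho_i$, we have $\mathcal A_{i+1}\subseteq\mathcal A_i$, and hence $|\mathcal A_{i+1}|<|\mathcal A_i|/2$.

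The sets $\mathcal A_i$ are nonempty and $M<2^h$, so the process stops at some $i\le h-1$. Write $p=p_i$ and $\rho=\rho_i\ge n^{-5h}$, and let $R=R_j$ and $X=X_j$ belong to the index at which it stops.

The support $T$ of $p$ has at most $h-1$ elements, and $p_a\ge\rho$ for $a\in T$. For every $a\notin X$, there is a point

$$y^a\in R\quad\text{with}\quad\|y^a-p-\rho e_a\|_\infty\le2\omega\rho.\tag{20}$$

**Step 3: Some $g_k$ resembles $-\mu$ inside $R$.** Choose $k$ for the set $X$ by (D). For each $\Gamma\in\mathcal G_k$, choose $Z_\Gamma$ with

$$(X\cap\Gamma)\setminus T\subseteq Z_\Gamma\subseteq\Gamma\setminus T,\qquad|Z_\Gamma|=\min\{\kappa-1,|\Gamma\setminus T|\}.$$

Let $Y=[d]\setminus(T\cup\bigcup_\Gamma Z_\Gamma)$. Then $Y\cap X=\emptyset$ and, by (11),

$$|Y|\ge J(m-\kappa+1)-|T|\ge h+2.$$

For every probability vector $\pi$ supported in $Y$,

$$g_k(p+\rho\pi)=\frac\rho d\min_{a\in Y}\pi_a.\tag{21}$$

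Indeed, each $\kappa$-element subset of a group meets $T\cup Y$, which gives "$\ge$". For $a\in Y\cap\Gamma$, the choice $E=Z_\Gamma\cup\{a\}$ gives "$\le$".

Enumerate $Y=\{a_1,\dots,a_r\}$. For $\lambda\in[-1,1]^h$, put $\pi_{a_i}=(2-\lambda_i)/(3d)$ for $i\le h$, and $\pi_{a_i}=2/(3d)$ for $h<i<r$. Assign the remaining mass, which is at least $1/d$, to $a_r$. Then

$$\min_{a\in Y}\pi_a=\frac{2-\mu(\lambda)}{3d}.$$

Define

$$y(\lambda)=\sum_{a\in Y}\pi_a(\lambda)y^a\in R,\qquad f(\lambda)=2-\frac{3d^2}\rho\,g_k(y(\lambda)).$$

The map $y(\cdot)$ is affine, so $f$ is convex. Moreover, $\|y(\lambda)\|\le2\omega+2\omega^2\sqrt d\le1$. By (11), (20) and (21),

$$|f-\mu|\le6d^2\omega\le64n^{-3}\le(10h)^{-3}=\eta.$$

**Step 4: Application of Lemma 1.** The map $(t,\lambda)\mapsto F(0,te_k,1,y(\lambda))$ is affine on each of at most $M$ polytopes covering $[0,1]\times[-1,1]^h$. It is affine on $t=0$, because $y(\lambda)\in R$.

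Replace $\Phi$ by $-3d^2\Phi/(2\rho)$. Then (16) becomes (6) with $c=-2$, since its error coefficient becomes

$$36d^2\epsilon/\rho\le9n^{2-6h}\le9n^{-3}2^{-h}\le2^{-h}\eta/3.$$

Lemma 1 gives $M\ge2^h$, a contradiction. ∎

## VI. Proof of Theorem 2

### A. Construction

Put $q=3h$. The state $z$ consists of $h$ blocks $(x_k,y_k,y_k')\in\mathbb R\times\mathbb R^q\times\mathbb R^q$. Define

$$\zeta_k=x_k+\mu(y_k)+\mu(y_k'),\qquad\zeta_0=0,\qquad V(z)=\|z\|^2+\sum_{k=1}^h\tau_k(\zeta)\mu(y_k).$$

The function $V$ is continuous, and $V(z)\ge\|z\|^2$.

Each $\zeta_k$, $k\ge1$, is the maximum of $(q+1)^2$ linear forms. Consequently, the function $\max_{k\ne l}(2\zeta_k+\zeta_l)$, with $0\le k,l\le h$, is the maximum of the forms $2\alpha+\beta$, where $\alpha$ is a piece of $\zeta_k$ and $\beta$ is a piece of $\zeta_l$.

Take its maximal domains of linearity as the partition. They are the maximal cones of the normal fan of a polytope, and so meet face-to-face. Their number is at most $(1+h(3h+1)^2)^2\le n^3$.

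Where $2\alpha+\beta$ is maximal, we have $\zeta_k=\alpha\ge\zeta_l=\beta\ge\zeta_j$ for all other $j$. If $k=0$, then $V=\|z\|^2$ there. If $k\ge1$, then $\zeta_k=\alpha$ fixes a linear piece of $\mu(y_k)$, and $V=\|z\|^2+(\alpha-\beta)\mu(y_k)$. Thus, $V$ is PWQ on this partition.

### B. Lower bound

Let $u_0=\mathbf 1_{[q]}$ and $u_i=-e_i$ for $i\in[q]$. Within one block, consider the $m=2q+2\le8h$ vectors

$$(-\mu(u_i),u_i,0)\quad\text{and}\quad(-\mu(u_i),0,u_i),\qquad0\le i\le q.$$

Call them $r_1,\dots,r_m$, with $r_1=(-1,u_0,0)$. Put $\sigma_a=1$ for the first family and $\sigma_a=-1$ for the second. Both families sum to $(-1,0,0)$, so

$$\sum_a\sigma_ar_a=0.\tag{22}$$

We have $\mu(\sum_{i=0}^qc_iu_i)=c_0-\min_{0\le i\le q}c_i$. Hence, if block $k$ equals $\sum_as_ar_a$, where $s\ge0$ has at most $q$ nonzero entries, then

$$\zeta_k=0,\qquad\mu(y_k)=s_1.\tag{23}$$

Now suppose that $V=F^\top\Phi F$ with $M<e^{h/8}$ cones.

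**Step 1: One cone extends in all $m$ directions.** Starting from $p=0$, attempt $h$ moves in each of the $h$ blocks, as follows. Regard the $r_a$ as vectors in the current block. Choose $\theta>0$ so small that every cone containing one of the points $p+\theta r_a$ also contains $p$. This is possible because the cones are closed.

Stop if one cone contains all $m$ points. Otherwise, every cone containing $p$ misses one of them. We can then move to a point $p+\theta r_a$ that lies in at most a fraction $1-1/m$ of the cones containing $p$.

If all $h^2$ moves were made, the final point would lie in at most $Me^{-h^2/m}<1$ cones. So the process stops, say in block $k$. Each block of $p$ is then a nonnegative combination of at most $h$ of the $r_a$.

**Step 2: Application of Lemma 2.** For $t\ge0$ and $s\in\mathbb R^m_{\ge0}$, obtain $z(t,s)$ from $p$ by adding $(t,0,0)+\sum_as_ar_a$ to block $k$. For small $s$, the points $z(0,s)$ lie in the cone found in Step 1. By (22),

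$$F(z(0,s))=F(p)+Ks,\qquad K\sigma=0.$$

Near the origin of $\mathbb R^{1+m}_{\ge0}$, the map

$$G(t,s)=F(z(t,s))-F(p)-Ks$$

is linear on each of at most $M$ polyhedral cones. Extend it to the whole orthant by positive homogeneity. The extension is Lipschitz and vanishes for $t=0$, so $G(1,\cdot)$ is bounded.

Let $s$ have at most $2h$ nonzero entries. By (23), at $z(t,s)$ we have $\zeta_k=t$ and $\zeta_l=0$ for $l\ne k$. Therefore,

$$V(z(t,s))-V(z(0,s))=t\big(\mu(y_k)+2x_k\big)\big|_{z(0,s)}+t^2=t(c+f^\top s)+t^2,$$

where $c$ is a constant and $f=e_1+2\big((r_a)_1\big)_{a\in[m]}$. Equation (22) gives $\sigma^\top f=1$. For small $(t,s)$, the representation of $V$ thus yields

$$2(F(p)+Ks)^\top\Phi G+G^\top\Phi G=t(c+f^\top s)+t^2.$$

Compare the terms that are homogeneous of degree two, and set $t=1$. With $\chi(s)=f-2K^\top\Phi G(1,s)$, we obtain

$$s^\top\chi(s)=G(1,s)^\top\Phi G(1,s)-1$$

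for all $s\ge0$ with at most $2h$ nonzero entries. The right side is bounded.

The map $\chi$ is bounded, continuous, and affine on each of at most $M$ polyhedra covering the orthant. Also, $\sigma^\top\chi\equiv1$ because $K\sigma=0$. Lemma 2 gives $M\ge e^{h^2/m}\ge e^{h/8}$, a contradiction.

Finally, $n\le7h^2$ implies $h/8\ge\sqrt n/22$. ∎

## VII. Example

**Example 1.** Consider $V(t,y)=\max\{0,t\}\,|y|$ on the partition of $\mathbb R^2$ into the half-plane $t\le0$ and the two remaining quadrants. Every continuous piecewise linear function on this partition is a linear combination of $t$, $y$ and $\max\{0,t\}$. So $V$ cannot be parametrised on it.

One remedy is to cut the half-plane along $y=0$, which makes $|y|$ available as a component of $F$.

A second remedy leaves the half-plane intact. Let $u=0$ for $t\le0$, and let $u$ be $y$ clipped to $[-t,t]$ for $t\ge0$. Then

$$V=uy+(t-|u|)\,|u|,$$

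which is a quadratic form in $(t,y,u,|u|)$.

Both remedies are cheap in the plane, but the function (12) makes both expensive. Its $d$ terms meet along $x=0$, where the cuts required by the first remedy cross one another. Steps 2 and 3 of Section V show that, with few cones, some $g_k$ must be left uncut near a point where many of its pieces meet. Lemma 1 then shows that any remedy of the second kind needs exponentially many cones.

## VIII. Conclusion

The equivalence between equality constraints and continuity matrices fails if either the simplicial or the face-to-face hypothesis is dropped, and no repartitioning of polynomial size restores it in general. Without the face-to-face hypothesis, the separation extends to stability certificates for discontinuous systems with small decay rates. In that setting, full triangulation is optimal in the worst case up to logarithmic factors in the exponent.

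It remains open whether the face-to-face bound can be raised to $2^{\Omega(n)}$, and whether the separation for Lyapunov functions persists for continuous vector fields or at inverse polynomial decay rates.

## References

[1] M. J. Erlandsen, T. J. Meijer, W. P. M. H. Heemels and S. J. A. M. van den Eijnden, "Continuity conditions for piecewise quadratic functions on simplicial conic partitions are equivalent," *IEEE Trans. Autom. Control*, 2026. arXiv:2504.15914.

[2] M. Johansson and A. Rantzer, "Computation of piecewise quadratic Lyapunov functions for hybrid systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[3] R. Iervolino, D. Tangredi and F. Vasca, "Lyapunov stability for piecewise affine systems via cone-copositivity," *Automatica*, vol. 81, 2017.

[4] L. J. Billera, "The algebra of continuous piecewise polynomials," *Adv. Math.*, vol. 76, 1989.

[5] E. Katz and S. Payne, "Piecewise polynomials, Minkowski weights, and localization on toric varieties," *Algebra Number Theory*, vol. 2, 2008. arXiv:math/0703672.

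[6] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Anal. Hybrid Syst.*, vol. 21, 2016. arXiv:1504.03761.

[7] P. Mason, U. Boscain and Y. Chitour, "Common polynomial Lyapunov functions for linear switched systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[8] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, 1966.

[9] A. Brøndsted and R. T. Rockafellar, "On the subdifferentiability of convex functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[10] W. Fulton and B. Sturmfels, "Intersection theory on toric varieties," *Topology*, vol. 36, 1997.
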